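\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\HB}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vv}{\mathbf{v}}

\begin{document}

\title{A short proof and a correction of the classification of control sets
for singular one-input linear systems on the Heisenberg group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained classification of the control sets of one-input
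linear control systems on the Heisenberg group with singular derivation. We assume
the Lie algebra rank condition and a compact control interval with $0$ in its
interior. We recover the description by Da Silva, Duman and Rojas of the control
sets with nonempty interior, and correct their list of those with empty interior
in three cases.
\end{abstract}

\section{Introduction}

Linear control systems (LCSs) were carried from vector spaces to matrix groups by
Markus \cite{Ma} and to general Lie groups by Ayala and Tirao \cite{AT}. By Jouan's
equivalence theorem \cite{Jo}, they and their quotients model a large class of
nonlinear systems. With bounded controls an LCS is often not controllable, and one
asks instead for its control sets \cite{CK}. The answer depends on the derivation
$\DC$ that defines the drift.

On the Heisenberg group $\HB$, Dath and Jouan found a normal form for one-input LCSs
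and characterized controllability with unbounded controls (see \cite{DJ1} and
\cite[Section 2.4]{DJ2}). For bounded controls on solvable groups, Da Silva proved
controllability when the reachable set of the identity is open and $\DC$ has
imaginary spectrum \cite{DS1}. The results of \cite{DR,DS2} give a unique control
set with nonempty interior under the Lie algebra rank condition (LARC) and a
compactness hypothesis, which on $\HB$ means that $\DC$ is invertible. The recent
paper \cite{DS3} describes such control sets without that hypothesis, provided one
exists. The singular case on $\HB$ was treated by Da Silva, Duman and Rojas
\cite[Theorems 4.1, 4.3 and 4.5]{DDR}, according to the trace and determinant of a
$2\times2$ block $A$ of $\DC$. Their proof uses a separate reduction for each case,
four constructions of trajectories, a cubic and a logarithmic Lyapunov function,
and earlier theorems on planar linear systems, affine systems and conjugations.

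Here we obtain the classification from one change of variables and two elementary
lemmas. Under the LARC, every one-input LCS on $\HB$ can be written as
\[
\dot x=y,\qquad \dot y=\tau y-\delta x+u,\qquad
\dot w=\tau w+y^2-\delta x^2+\kappa x,
\]
where $\tau=\tr A$, $\delta=\det A$, and $\kappa\ne0$ is the ad-rank condition.
When $\DC$ is singular, that is, $\tau\delta=0$, this is a planar system followed by
an integrator. If $\tau=\kappa=0$ and $\delta\le0$, the coordinate $w$ never
decreases, and the control sets lie in $\ker\DC$. Otherwise the integrator can be
driven both ways, and the cylinder over a planar control set is a control set. For
controls in $[u_*,u^*]$, with $u_*<0<u^*$, the full list is as follows.

\begin{center}
\begin{tabular}{l|l|l}
case & nonempty interior & empty interior\\ \hline
$\tau=0$, $\delta=0$, $\kappa\ne0$ & $\HB$ & none\\
$\tau=0$, $\delta=0$, $\kappa=0$ & none & parallel lines filling $\ker\DC$ $(\dagger)$\\
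$\tau=0$, $\delta>0$ & $\HB$ & none\\
$\tau=0$, $\delta<0$, $\kappa=0$ & none & the points of $\ker\DC$\\
$\tau=0$, $\delta<0$, $\kappa\ne0$ & a cylinder &
  the points of a line if $\kappa\in\{u_*,u^*\}$ $(\dagger)$, else none\\
$\tau\ne0$, $\delta=0$ & a cylinder &
  the points of $\ker\DC$ if $\tau>0=\kappa$ $(\dagger)$, else none
\end{tabular}
\end{center}

The entries marked $(\dagger)$ differ from the statements printed in \cite{DDR}.
Theorem 4.1(2) there asserts that the control sets in the second row are points,
which is false for the definition used in that paper (Remark \ref{rem:error}).
Theorems 4.3(1) and 4.5 there call the cylinder the only control set. This is true
among control sets with nonempty interior, the main concern of \cite{DDR}, and it is
true without that restriction exactly outside the two marked subcases. All other
assertions of those three theorems are proved here as stated.

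Several ingredients are borrowed. Waiting at equilibria, repeating a loop, joining
equilibria by attraction, and using monotone functions all occur in \cite{DDR}; for
similar cylinders see \cite{DGR}. The planar linear control sets are known
\cite{CK,ADR}. The change of variables is the integration by parts familiar from
quadratic obstructions to local controllability \cite{BM}. The saving comes from
making this change first. The two Lyapunov functions are then replaced by the
coordinate $w$, and the four constructions by Lemma \ref{lem:lift} and one small
loop. No result of the papers above is used in the proofs.

\section{Preliminaries}

This section fixes the terminology and proves the two lemmas. The first produces
control sets and the second excludes them.

\subsection{Control-affine systems and control sets}

Let $\Omega=[u_*,u^*]$ with $u_*<0<u^*$. We consider smooth systems
$\dot p=f_0(p)+uf_1(p)$ on $\R^n$, with piecewise constant controls
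$u(t)\in\Omega$, whose solutions exist for all time. We write $\OC^+(p)$ for the
set of points reachable from $p$, and $\OC^-(p)$ for the set of points from which
$p$ is reachable. The system is \emph{controllable} if $\OC^+(p)=\R^n$ for all $p$.
A set is \emph{invariant} if no trajectory leaves it in forward time. A \emph{loop}
is a closed trajectory of positive duration, possibly constant.

\begin{definition}\label{def:cs}
A \emph{control set} is a maximal nonempty set $\CC$ such that, for every $p\in\CC$,
\begin{itemize}
\item[(i)] some trajectory from $p$ stays in $\CC$ for all positive time, and
\item[(ii)] $\CC\subset\overline{\OC^+(p)}$.
\end{itemize}
\end{definition}

This is the definition in \cite{CK,DDR}. By continuous dependence on initial data,
$\overline{\OC^+(p)}$ is invariant. Hence (i) and (ii) pass to unions of sets with a
common point. So distinct control sets are disjoint, and each point $p$ of a loop
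lies in a control set $\CC(p)$. For such a point,
\begin{equation}\label{eq:class}
p\in\inner\OC^-(p)\quad\Longrightarrow\quad
\CC(p)=\overline{\OC^+(p)}\cap\OC^-(p).
\end{equation}
Indeed, the right side satisfies (ii), and it satisfies (i) because one can steer
to $p$ and then repeat the loop. Conversely, a point of $\CC(p)$ lies in
$\overline{\OC^+(p)}$ and can be steered near $p$, hence to $p$.

A point $e$ is an \emph{equilibrium} if $f_0(e)+cf_1(e)=0$ for some $c\in\Omega$. In
the plane, call it \emph{nondegenerate} if $c\in\inner\Omega$ and $b=f_1(e)$ and
$Jb$ are independent, where $J$ is the Jacobian of $f_0+cf_1$ at $e$. The classical
linear test says that in this case
\[
N(e):=\OC^+(e)\cap\OC^-(e)\quad\text{is a neighborhood of }e.
\]
To see this, start at $e$ and apply two constant controls $c_1,c_2$ for time $t$
each. At $c_1=c_2=c$ the partial derivatives of the endpoint are $\rme^{tJ}b_t$ and
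$b_t=\int_0^t\rme^{\sigma J}b\,d\sigma$, with determinant
$t^3\det(Jb\,|\,b)+O(t^4)$. Now apply the inverse function theorem, for small $t$ of
either sign.

\subsection{Two lemmas on control sets}

\begin{lemma}\label{lem:lift}
Extend a planar system to $\R^2\times\R$ by an equation $\dot s=h(p)$, with $h$
smooth. Let $e$ be a nondegenerate equilibrium of the planar system. Suppose that
$N(e)$ contains a loop with $\oint h\,dt>0$ and an equilibrium $e'$ with $h(e')<0$.
Then $\OC^\pm(e,0)=\OC^\pm(e)\times\R$, and $\CC(e)\times\R$ is a control set of the
extended system.
\end{lemma}

\begin{proof}
Go from $e$ to the loop, run through it $n\ge1$ times, go to $e'$, wait for a time
$t\ge0$, and return to $e$. This changes $s$ by
\[
\text{const}+n\oint h\,dt+t\,h(e'),
\]
which takes every real value. Since the system commutes with translations in $s$,
we get $\OC^\pm(e,0)=\OC^\pm(e)\times\R$, and $(e,0)$ lies on a loop. Apply
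\eqref{eq:class} to $e$ and to $(e,0)$.
\end{proof}

Let $P,Q$ be points of a control set. Using (i) for time $n$ and then (ii), we find
trajectories $\gamma_n$, defined on $[0,T_n]$, with
\[
\gamma_n(0)=P,\qquad T_n\to\infty,\qquad \gamma_n(T_n)\to Q.
\]
We call $(\gamma_n)$ a \emph{sequence from $P$ to $Q$}.

\begin{lemma}\label{lem:return}
Let $\CC$ be a control set, $P\in\CC$, and $(\gamma_n)$ a sequence from $P$ to $P$.
Let $K$ be a closed invariant set, and $f$ a smooth function whose derivative
$\dot f$ along the system does not depend on $u$.
\begin{itemize}
\item[(a)] If infinitely many $\gamma_n$ meet $K$, then $\CC\subset K$.
\item[(b)] If $\dot f(P)\ne0$, then $\dot f$ takes both signs on $\gamma_n$ for all
large $n$.
\item[(c)] If $\CC$ meets $K$, and $\dot f\ge0$ on $K$ or $\dot f\le0$ on $K$, then
$\dot f=0$ on $\CC$ and $f$ is constant on $\CC$.
\item[(d)] If a coordinate $r$ satisfies $\dot r=\lambda(r-u)$ with $\lambda\ne0$,
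then $r(\CC)\subset\Omega$. Moreover, $\{r\ge u^*\}$ and $\{r\le u_*\}$ are
invariant if $\lambda>0$, while $\{r\le u^*\}$ and $\{r\ge u_*\}$ are invariant if
$\lambda<0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) These $\gamma_n$ end in $K$, so $P\in K$ and
$\CC\subset\overline{\OC^+(P)}\subset K$.

(b) Say $\dot f(P)=2m>0$. As $\Omega$ is compact, there is $t_0>0$ such that
$\dot f\ge m$ during $[0,t_0]$ on every trajectory from $P$. If $\dot f\ge0$ on
$\gamma_n$ and $T_n\ge t_0$, then $f(\gamma_n(T_n))\ge f(P)+mt_0$, which fails for
large $n$.

(c) By (ii), $\CC\subset K$, so (b) gives $\dot f=0$ on $\CC$. If, say,
$\dot f\ge0$ on $K$, then (ii) gives $f(Q)\ge f(Q')$ for all $Q,Q'\in\CC$.

(d) Variation of constants gives $r(T)-r(0)=(\rme^{\lambda T}-1)(r(0)-c)$, where
$c\in\Omega$ is a weighted mean of the control. This yields the invariance. For
$\gamma_n$ the left side tends to $0$, so the means tend to $r(P)$, and
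$r(P)\in\Omega$.
\end{proof}

\section{Linear control systems on the Heisenberg group}

We use the notation of \cite{DDR}. Let $\omega(\vv_1,\vv_2)=\det(\vv_1|\vv_2)$. The
group $\HB$ is $\R^2\times\R$ with the product
$(\vv_1,z_1)(\vv_2,z_2)=(\vv_1+\vv_2,\,z_1+z_2+\frac12\omega(\vv_1,\vv_2))$. In
these coordinates it is identified with its Lie algebra, whose derivations are the
maps
\[
\DC(\vv,z)=(A\vv,\ \langle\eta,\vv\rangle+z\tr A),\qquad
A\in\mathfrak{gl}(2),\quad \eta\in\R^2.
\]
The one-input LCS with derivation $\DC$ and left-invariant field $Z=(\zeta,\alpha)$
is
\[
(\Sigma_\HB)\qquad \dot\vv=A\vv+u\zeta,\qquad
\dot z=z\tr A+\langle\eta,\vv\rangle+u\alpha+\tfrac12u\,\omega(\vv,\zeta),
\qquad u\in\Omega.
\]
It satisfies the \emph{LARC} if no proper $\DC$-invariant subalgebra contains $Z$,
and the \emph{ad-rank condition} if $Z,\DC Z,\DC^2Z$ are independent. Put
\[
\tau=\tr A,\qquad\delta=\det A,\qquad\beta=\tfrac12\,\omega(A\zeta,\zeta).
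\]
The system is \emph{singular} if $\det\DC=\tau\delta=0$. The LARC forces
$\beta\ne0$, since otherwise the subalgebra $\R\zeta\times\R$ is $\DC$-invariant.

\begin{proposition}\label{prop:nf}
Assume the LARC and put $\kappa=-(\alpha\delta+\langle\eta,A\zeta\rangle)/\beta$. In
the global coordinates $(x,y,w)$ defined by
\[
\vv=x(A\zeta-\tau\zeta)+y\zeta,\qquad
w=xy-\frac{z-\langle\eta,\zeta\rangle x-\alpha y}{\beta},
\]
the system $\Sigma_\HB$ reads
\begin{equation}\label{eq:nf}
\dot x=y,\qquad \dot y=\tau y-\delta x+u,\qquad
\dot w=\tau w+y^2-\delta x^2+\kappa x.
\end{equation}
The ad-rank condition holds if and only if $\kappa\ne0$.
\end{proposition}

\begin{proof}
The first two equations follow from $A(A-\tau I)=-\delta I$. With
$L=\frac{d}{dt}-\tau$ we then have
\begin{gather*}
Lx=y-\tau x,\qquad Ly=u-\delta x,\qquad L(xy)=y^2-\delta x^2+xu,\\
Lz=\langle\eta,A\zeta\rangle x+\langle\eta,\zeta\rangle(y-\tau x)+\alpha u+\beta xu.
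\end{gather*}
Hence $Lw=y^2-\delta x^2+\kappa x$. The ad-rank condition is the Kalman condition
for the linearization at the origin with $u=0$. It does not depend on the
coordinates, and for \eqref{eq:nf} it reads $\kappa\ne0$.
\end{proof}

Note that $\ker\DC$ is the set of equilibria for $u=0$. Also, for fixed $A$ and
$\zeta$, every value of $\kappa$ occurs as $\eta$ varies.

\section{The control sets of $\Sigma_\HB$}

From now on $\Sigma_\HB$ is singular and satisfies the LARC. We begin with what is
common to the two cases with $\tr A=0$. There \eqref{eq:nf} is the planar system
$\dot x=y$, $\dot y=u-\delta x$, extended by
\[
\dot w=h(x,y):=y^2-\delta x^2+\kappa x .
\]
The origin is a nondegenerate equilibrium of the planar system. Let $\CC_{\R^2}$ be
its control set.

\begin{proposition}\label{prop:tr0}
Let $\tr A=0$.
\begin{itemize}
\item[(1)] If $\kappa=0$ and $\delta\le0$, then every control set lies in $\ker\DC$
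and in a level set of $w$.
\item[(2)] If $\kappa\ne0$ or $\delta>0$, then $\CC_{\R^2}\times\R$ is a control
set. If in addition the planar system is controllable, so is $\Sigma_\HB$.
\end{itemize}
\end{proposition}

\begin{proof}
(1) Here $\dot w=y^2+|\delta|x^2\ge0$, with equality exactly on $\ker\DC$. Apply
Lemma \ref{lem:return}(c) with $K=\R^3$.

(2) By Lemma \ref{lem:lift}, it suffices to find, arbitrarily near the origin, an
equilibrium with $h<0$ and a loop with $\oint h\,dt>0$. For small $x\neq0$ of a
suitable sign, $(x,0)$ is an equilibrium with $h=x(\kappa-\delta x)<0$.

For the loop, fix $\varepsilon>0$ with $\pm\varepsilon\in\Omega$. For small $a>0$,
the solution of $\ddot x=-\varepsilon-\delta x$ with $x(0)=a$, $\dot x(0)=0$ is
even, and $\ddot x$ is close to $-\varepsilon$ while $0\le x\le a$. It therefore
traces a small arc in $\{x\ge0\}$ from a point $(0,b)$ to $(0,-b)$. The negative of
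this arc is a trajectory for $u=\varepsilon$ and closes the loop. On this loop
$\oint x\,dt=0$ and $xu=-\varepsilon|x|$. Since $h=\frac{d}{dt}(xy)-xu+\kappa x$, we
get $\oint h\,dt=\varepsilon\oint|x|\,dt>0$.
\end{proof}

\subsection{The case $\det A=\tr A=0$}

Here $\kappa\ne0$ means $\langle\eta,A\zeta\rangle\ne0$.

\begin{theorem}\label{thm:A}
Assume the LARC and $\det A=\tr A=0$.
\begin{itemize}
\item[(1)] If $\kappa\ne0$, then $\Sigma_\HB$ is controllable, so its only control
set is $\HB$.
\item[(2)] If $\kappa=0$, the control sets are exactly the lines parallel to
$\DC Z$ in the plane $\ker\DC$.
\end{itemize}
\end{theorem}

\begin{proof}
(1) The planar system is $\dot x=y$, $\dot y=u$. The points of the axis $y=0$ are
nondegenerate equilibria, so by connectedness they are reachable from one another.
Every point can be steered to this axis and reached from it. So the planar system
is controllable, and Proposition \ref{prop:tr0}(2) applies.

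(2) By Proposition \ref{prop:tr0}(1), each control set lies in a line
$\{y=0,\ w=\text{const}\}$. These lines fill $\ker\DC$ and have direction
$(A\zeta,\langle\eta,\zeta\rangle)=\DC Z$ in the original coordinates. They consist
of equilibria, so they satisfy (i). For (ii), let $\ell\ne0$ and take a small
$\varepsilon$ of the same sign. Starting on such a line, apply the controls
$\varepsilon$, $0$, $-\varepsilon$ for the times $1$, $\ell/\varepsilon-1$, $1$.
Then $y$ stays between $0$ and $\varepsilon$ and returns to $0$. The coordinate $x$
changes by $\int y\,dt=\ell$, and $w$ changes by $\int y^2dt\le\varepsilon\ell$.
Let $\varepsilon\to0$.
\end{proof}

\begin{remark}\label{rem:error}
In case (2) a single point is not maximal, so it is not a control set. This
corrects \cite[Theorem 4.1(2)]{DDR}, and it applies also to the system
$\dot x=y$, $\dot y=u$, $\dot z=xu/2$ of \cite[Example 4.1]{DR}. The proof in
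\cite{DDR} carries a strict inequality from an orbit to its closure, where it can
fail. What remains true is that no two distinct points are \emph{exactly} reachable
from each other: $\dot w=y^2$ forces every loop to be constant.
\end{remark}

\subsection{The case $\det A\ne0$ and $\tr A=0$}

The eigenvalues of $A$ are imaginary if $\delta>0$ and real if $\delta<0$. In the
real case put $\mu=\sqrt{-\delta}$ and use the planar coordinates
$r_\pm=\delta x\mp\mu y$, which satisfy
\[
\dot r_+=\mu(r_+-u),\qquad \dot r_-=-\mu(r_--u).
\]

\begin{theorem}\label{thm:B}
Assume the LARC, $\det A\ne0$ and $\tr A=0$.
\begin{itemize}
\item[(1)] If $\det A>0$, then $\Sigma_\HB$ is controllable, so its only control set
is $\CC_{\R^2}\times\R=\HB$.
\item[(2)] If $\det A<0$ and $\kappa=0$, the control sets are exactly the points of
the line $\ker\DC$.
\item[(3)] If $\det A<0$ and $\kappa\ne0$, then
$\CC_{\R^2}\times\R=\{r_+\in\inner\Omega,\ r_-\in\Omega\}$ is a control set. It is
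the only one unless $\kappa\in\{u_*,u^*\}$. In that case the others are exactly the
points of the line $\{-\kappa A^{-1}\zeta\}\times\R$.
\end{itemize}
\end{theorem}

\begin{proof}
(1) In the coordinates $(x,y/\sqrt\delta)$, the controls $0$ and $u^*$ rotate the
plane about the origin and about $(d,0)$, where $d=u^*/\delta$. For $R\ge0$, the
circle of radius $R+d$ about $(d,0)$ meets every circle about the origin with radius
in $[R,R+2d]$. So the planar system is controllable, and Proposition
\ref{prop:tr0}(2) applies.

(2) The line $\ker\DC$ is the $w$-axis and consists of equilibria. Apply
Proposition \ref{prop:tr0}(1).

(3) If $r_+\in\inner\Omega$, an extreme control brings $r_+$ to $0$, and then $u=0$
brings the planar state into $N(0)$. With Lemma \ref{lem:return}(d), this gives
$\OC^-(0)=\{r_+\in\inner\Omega\}$. Reversing time,
$\OC^+(0)=\{r_-\in\inner\Omega\}$. The first assertion now follows from
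\eqref{eq:class} and Proposition \ref{prop:tr0}(2).

Let $\CC$ be another control set. By Lemma \ref{lem:return}(d), $r_\pm\in\Omega$ on
$\CC$. Since $\CC$ misses the cylinder, it has a point where $r_+$ is an endpoint
$c$ of $\Omega$. Say $c=u^*$; the other case is symmetric. Then $\CC$ lies in the
closed invariant set $K=\{r_-\le c\le r_+\}$, on which
\begin{equation}\label{eq:corner}
\tfrac{d}{dt}(r_++r_-)=\mu(r_+-r_-)=\mu\bigl(|r_+-c|+|r_--c|\bigr).
\end{equation}
By Lemma \ref{lem:return}(c), $\CC$ lies over the planar point $e$ given by
$r_+=r_-=c$. At this point $\vv=-cA^{-1}\zeta$ and $h(e)=c(\kappa-c)/\delta$.

Take $P,Q\in\CC$ and a sequence from $P$ to $Q$. Its planar projections $p_n$ are
uniformly bounded, because $r_-$ stays in $\Omega$ and $r_+$ is monotone in $K$.
Integrating \eqref{eq:corner} gives $\int_0^{T_n}|p_n-e|\,dt\to0$. As $h$ is
Lipschitz on bounded sets,
\[
w(Q)-w(P)=T_n\,h(e)+o(1).
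\]
Since $T_n\to\infty$, we get $\kappa=c$ and $P=Q$. Conversely, if $\kappa=c$ is an
endpoint of $\Omega$, every point over $e$ is an equilibrium outside the cylinder.
It lies in a control set, which we have just shown to be a point.
\end{proof}

\subsection{The case $\det A=0$ and $\tr A\ne0$}

Put $k=\kappa/2$. In the coordinates $r=-\tau y$,
$q=k^2-\tau^2(\tau w+\kappa x)$, $s=-\tau x$, system \eqref{eq:nf} becomes
\begin{equation}\label{eq:cascade}
\dot r=\tau(r-u),\qquad \dot q=\tau\bigl(q-(r-k)^2\bigr),\qquad \dot s=r.
\end{equation}
The equilibria of the planar system in $(r,q)$ are the points $e_c=(c,(c-k)^2)$,
$c\in\Omega$. They are nondegenerate for $c\in I:=\inner\Omega\setminus\{k\}$.

For comparison, the further substitution $Y=-r$, $W=\frac12(r^2+q-k^2)$,
$X=\tau s-r$ gives the form used in \cite[Section 4.3]{DDR}, namely
$\dot X=\tau u$, $\dot Y=\tau(Y+u)$, $\dot W=\tau(W+uY-kY)$. So our planar system is
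the associated affine system of that paper, and we keep the name $\CC^A_{\R^2}$ for
its control set.

\begin{theorem}\label{thm:C}
Assume the LARC, $\det A=0$ and $\tr A\ne0$.
\begin{itemize}
\item[(1)] The equilibria $e_c$, $c\in I$, lie in the interior of one planar control
set $\CC^A_{\R^2}$, which is closed if $\tr A<0$ and open if $\tr A>0$. In the
coordinates \eqref{eq:cascade}, $\CC^A_{\R^2}\times\R$ is a control set of
$\Sigma_\HB$.
\item[(2)] It is the only one unless $\tr A>0$ and $\kappa=0$. In that case the
others are exactly the points of the line $\ker\DC$.
\end{itemize}
\end{theorem}

\begin{proof}
(1) Let $c\in I$. For $u\equiv c$, every planar solution tends to $e_c$ as
$\tau t\to-\infty$, and so meets $N(e_c)$. Thus $\OC^-(e_c)=\R^2$ if $\tau<0$, and
$\OC^+(e_c)=\R^2$ if $\tau>0$. In both cases the $e_c$, $c\in I$, are reachable from
one another. By \eqref{eq:class}, their common control set is the closed invariant
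set $\overline{\OC^+(e_c)}$ if $\tau<0$. If $\tau>0$ it is $\OC^-(e_c)$, which is
open because it contains a neighborhood of $e_c$. Over $e_c$ we have $\dot s=c$,
which takes both signs on $I$. So Lemma \ref{lem:lift} applies, with a constant loop.

(2) Let $\CC$ be another control set, $P\in\CC$, and $(\gamma_n)$ a sequence from
$P$ to $P$. By Lemma \ref{lem:return}(b), for large $n$ the trajectory $\gamma_n$
has a point where $\dot q=0$. That is, it passes over $(c_n,(c_n-k)^2)$ for some
$c_n\in\R$.

If $\tau<0$, then $c_n\in\Omega=\overline I$ by Lemma \ref{lem:return}(d). So
$\gamma_n$ meets the closed invariant set $\CC^A_{\R^2}\times\R$. By Lemma
\ref{lem:return}(a) this set contains $\CC$, a contradiction.

If $\tau>0$, then $c_n\notin I$, since otherwise $P$ would lie in the cylinder
$\OC^-(e_{c_n})\times\R$. So $\gamma_n$ meets one of the closed invariant sets
\[
\{r\ge u^*\},\qquad\{r\le u_*\},\qquad\{q\le0\},
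\]
and by Lemma \ref{lem:return}(a) one of them contains $\CC$. Lemma
\ref{lem:return}(c) excludes the first two, on which $\dot s=r$ has a strict sign.
On the third $\dot q\le0$, so the same lemma gives $q=0$ and $r=k$ on $\CC$. Along a
sequence from $P$ to any $Q\in\CC$, the Cauchy--Schwarz inequality and variation of
constants now give
\[
\Bigl(\int_0^{T_n}(r-k)\,dt\Bigr)^2
\le\frac1\tau\int_0^{T_n}\rme^{\tau(T_n-t)}(r-k)^2\,dt
=\frac{|q(T_n)|}{\tau^2}\longrightarrow0 .
\]
Hence $s(Q)-s(P)=kT_n+o(1)$, so $k=0$ and $P=Q$.

Conversely, let $\tau>0$ and $k=0$. The line $\ker\DC=\{r=q=0\}$ consists of
equilibria. It misses the cylinder, because the invariant set $\{q\le0\}$ contains
no $e_c$ with $c\in I$. So each of its points lies in another control set, which we
have just shown to be a point.
\end{proof}

\end{document}
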